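# A Free Horizon Can Make the Noise Gain of Linear Receding Horizon Control Proportional to the Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how strongly quasi time optimal receding horizon control can amplify worst-case measurement errors. The plant is linear and controllable, the cost is the horizon plus a quadratic functional with constant weights, and the control bounds are inactive. With a fixed horizon, the gain from error to state remains bounded as the sampling time $\delta$ tends to zero. With a free horizon it is at most of order $1/\delta$, and this order is attained. Every single-input plant of sufficiently high order has a positive definite state weight for which errors of size $O(\delta)$ sustain an oscillation of fixed amplitude. This holds for all large terminal penalties and all minimal horizons not exceeding one. The gain is bounded for plants of order at most two, but it can be of order $1/\delta$ for a third order plant with two inputs. Hysteresis in the choice of the horizon restores a bounded gain.

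**Introduction.** A controller that chooses its own arrival time sometimes has two equally good plans, a shorter and a longer one. Either plan leads to the target. A controller that keeps changing from one to the other may never arrive, and near a tie a very small measurement error is enough to cause a change.

The QTO–RHC algorithm of Bania [2] is a controller of this kind. It minimizes the sum of the horizon, an integral cost and a terminal penalty. The integral cost is inserted in the expectation that the loop will acquire some of the low sensitivity of the linear quadratic (LQ) regulator. Convergence is proved in [2] for exact measurements, and robustness is left as an open question. The underlying open loop problem was studied by Verriest and Lewis [16]. Nominal stability of other quasi time optimal schemes is analysed in [13].

Fixed horizon predictive control of linear plants with convex constraints is known to be robust [7]. Discontinuous feedbacks built from Lyapunov functions tolerate errors proportional to the sampling time [5, 14]. The tolerance must vanish with the sampling time when the plant has no smooth control Lyapunov function [11], or when there is an obstacle or a disconnected target. The latter observation, together with a remedy based on memory, is due to Tuna, Sanfelice, Messina and Teel [15], whose work is the closest to ours. For time optimal feedback with bounded controls, non-optimal sliding motions were studied in [4].

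None of these causes is present here. The plant is linear, the target is a point, no constraint is active, and every fixed horizon gives a noise gain bounded uniformly in $\delta$. We show that optimization of the horizon alone can raise the gain to order $1/\delta$, and no further. In particular, the convergence theorem of [2] cannot be strengthened to a robustness margin independent of the sampling time, even for linear plants.

There are six chapters. Chapter 1 defines the noise gain and chapter 2 bounds it from above. Chapter 3 derives a lower bound from a periodic solution of a differential inclusion. Chapter 4 contains the main result, the construction of such a solution for every controllable single-input plant of high order. Chapter 5 excludes the effect in orders one and two, and chapter 6 gives an example of order three.

**Notation.** A prime denotes transposition and a star the conjugate transpose. The convex hull is written $\operatorname{co}$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants which may change from line to line. They do not depend on $\delta$, on the errors or on the initial state.

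**1. Equations of the system and the noise gain.** Consider the plant

$$\dot x=Ax+Bu,\qquad x\in R^n,\ u\in R^m, \tag{1.1}$$

with $(A,B)$ controllable. The cost function

$$T+\int_0^T(x'Wx+|u|^2)\,dt+x(T)'Fx(T),\qquad T\ge T_{\min}\ge\delta>0, \tag{1.2}$$

is minimized over $u$ and $T$. The matrices $W,F$ are symmetric and positive definite. Put $S=BB'$ and $\mathcal R(P)=A'P+PA-PSP+W$. Throughout the paper we assume the usual terminal condition

$$\mathcal R(F)\le0. \tag{1.3}$$

This covers the quadratic design in chapter 5 of [2] with unit control weight. There the integral is multiplied by $\varepsilon\le1$, and the terminal term is $\rho k\,x(T)'Hx(T)$ with $\rho\ge1$, $k>1$. The matrix $H$ solves

$$(A+BK)'H+H(A+BK)=-(W+K'K) \tag{1.4}$$

for some stabilizing $K$. For $\varepsilon>0$, multiplying $x$ and $u$ by $\sqrt\varepsilon$ gives (1.2) with $F=\kappa H$, $\kappa=\rho k/\varepsilon>1$. Condition (1.3) holds because $\mathcal R(\kappa H)\le(1-\kappa)(W+K'K)$.

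For fixed $T$ the minimum of (1.2) is $T+x'P_Tx$, where $dP_T/dT=\mathcal R(P_T)$ and $P_0=F$. The optimal control is $-B'P_{T-t}\bar x(t)$, where $\bar x$ is the predicted trajectory. The matrix $\mathcal R(P_T)$ solves a homogeneous Lyapunov differential equation, so it is congruent to $\mathcal R(F)$ (see [12]). Hence

$$\mathcal R(P_T)\le0,\qquad 0<P_\infty\le P_T\le F, \tag{1.5}$$

and $P_T$ decreases to the stabilizing solution $P_\infty$ of $\mathcal R(P)=0$. Define

$$Y(x,T)=(T-T_{\min}+x'P_Tx)^{1/2},\qquad V(x)=\min_{T\ge T_{\min}}Y(x,T)^2,$$

and let $\mathcal T(x)$ be the set of minimizing horizons. The function $Y$ is Lipschitz in $x$, uniformly in $T$. The map $\mathcal T$ is upper semicontinuous with compact values, and

$$x'P_\infty x\le V(x)\le x'Fx,\qquad \mathcal T(x)\subset[T_{\min},T_{\min}+x'Fx]. \tag{1.6}$$

**Schema 1.1.** At each moment $t_j=j\delta$:

1. Receive the measurement $\hat x_j=x_j+e_j$, where $x_j=x(t_j)$.
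2. Choose $T_j\in\mathcal T(\hat x_j)$.
3. Apply on $[t_j,t_{j+1})$ the open loop control which is optimal for $\hat x_j$ and $T_j$.

All results below hold for every rule of breaking ties in step 2. Since $P_T$ and its derivative are bounded,

$$|u(t)+B'P_{T_j}\hat x_j|\le C\delta|\hat x_j|,\qquad t\in[t_j,t_{j+1}). \tag{1.7}$$

**Definition 1.1.** Let $\nu=\sup_j|e_j|$. The noise gain $\Gamma(\delta)$ is the least number such that $\limsup_{t\to\infty}|x(t)|\le\Gamma(\delta)\,\nu$ for all initial states and all bounded error sequences. □

**2. Upper bounds.** We treat schema 1.1 together with a modification which applies the memory idea of [15] to the horizon.

**Schema 2.1.** Fix $\theta\in(0,1]$ and write $T_j^+=\max(T_j-\delta,T_{\min})$. For $j\ge1$, perform step 2 of schema 1.1 only if $\sqrt{V(\hat x_j)}\le\theta\,Y(\hat x_j,T_{j-1}^+)$. Otherwise put $T_j=T_{j-1}^+$.

For $\theta=1$ this is schema 1.1. For $\theta<1$ and exact measurements, the principle of optimality shows that it follows the first optimal plan as long as the remaining horizon is at least $T_{\min}$.

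**Theorem 2.1.** For $0<\delta\le T_{\min}$, schema 1.1 has $\Gamma(\delta)\le C/\delta$. Schema 2.1 with $\theta<1$ has $\Gamma(\delta)\le C$. So does the controller with any fixed horizon $T_j\equiv T\ge T_{\min}$.

*Proof*: On $[t_j,t_{j+1}]$ let $P=P_{T_j-(t-t_j)}$. Along the true trajectory,

$$\frac d{dt}x'Px=-x'Wx-|u|^2+|B'P(x-\bar x)|^2.$$

Here $x-\bar x=-e^{A(t-t_j)}e_j$ and $|\bar x|\ge c|\hat x_j|$. Integration gives

$$x_{j+1}'P_{T_j-\delta}x_{j+1}\le x_j'P_{T_j}x_j-c\delta|x_j|^2+C\delta\nu^2. \tag{2.1}$$

Between samples $|x(t)|\le C(|x_j|+\nu)$. Since $P_T\le P_{T-\delta}$, the claim for a fixed horizon follows.

For schema 2.1 put $y_j=Y(x_j,T_j)$ and $\tilde y_j=Y(x_{j+1},T_j^+)$. Whatever the result of the test, $Y(\hat x_j,T_j)\le\theta^{-1}\sqrt{V(\hat x_j)}$. Hence $c|x_j|\le y_j\le C(|x_j|+\nu)$, and (2.1) implies

$$\tilde y_j^2\le(1-c\delta)y_j^2+C\delta\nu^2.$$

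If the horizon is kept, then $y_{j+1}=\tilde y_j$. If it is optimized, then $y_{j+1}\le\theta\tilde y_j+C\nu$, by the Lipschitz property of $Y$.

For $\theta=1$ we obtain $y_{j+1}\le(1-c\delta/2)y_j+C\nu$, so $\limsup y_j\le C\nu/\delta$. For $\theta<1$ we obtain $y_{j+1}\le\max(\tilde y_j,\,C\nu/(1-\theta))$, so $\limsup y_j\le C\nu$. □

From now on $\Gamma$ refers to schema 1.1.

**3. Fast sampling.** Following Hermes [9] and Hájek [8], we describe the effect of small errors by the convexified closed loop

$$\dot x=Ax+Bu,\qquad u\in\mathcal U(x)=\operatorname{co}\{-B'P_Tx:\ T\in\mathcal T(x)\}. \tag{3.1}$$

Along a solution, for almost every $t$,

$$\frac d{dt}V(x(t))=2x'P_T\dot x\quad\text{for all }T\in\mathcal T(x(t)). \tag{3.2}$$

Indeed, the nonnegative function $s\mapsto Y(x(s),T)^2-V(x(s))$ vanishes at $s=t$. So (3.2) holds wherever $x$ and $V\circ x$ are differentiable.

We will use the convergence theorem for upper semicontinuous maps with compact convex values [1]. If $x_k\to x$ uniformly, $u_k\to u$ weakly in $L^1$, and the distance of $(x_k(t),u_k(t))$ from the graph of $\mathcal U$ tends to zero almost everywhere, then $u(t)\in\mathcal U(x(t))$ almost everywhere.

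**Lemma 3.1.** Let (3.1) have a periodic, possibly constant, solution $x^\circ$ which never vanishes. Suppose there is $d\in R^m$ such that $(A,Bd)$ is controllable and all the sets $\mathcal U(x^\circ(t))$ consist of multiples of $d$. Then for every small $\delta$ there are errors $|e_j|\le C\delta$ under which the trajectory of schema 1.1 starting at $x^\circ(0)$ satisfies $|x(t)-x^\circ(t)|\le C\delta$ for all $t\ge0$. In particular $\Gamma(\delta)\ge c/\delta$.

For a single input the assumption on $d$ holds with $d=1$.

*Proof*: Let $\tau$ be a period. Write $\mathcal U(x^\circ(t))=[g^-(t),g^+(t)]\,d$, and let $g(t)d$ be a periodic control generating $x^\circ$.

*Room for corrections.* If $g(t)$ is an end of the interval, the control equals $-B'P_Tx^\circ$ for an optimal $T$. At almost every such moment, (3.2) and (1.5) give $\frac d{dt}V(x^\circ)<0$. Since $V(x^\circ)$ is periodic, there are $\gamma>0$ and a set $Z\subset[0,\tau]$ of positive measure on which $g^-+\gamma\le g\le g^+-\gamma$.

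By controllability and analyticity, the Gramian of $(A,Bd)$ taken over $Z$ is invertible. Thus any $\xi_0$ can be steered to zero in time $\tau$ in the system $\dot\xi=A\xi+Bdw$, by an input $w$ supported on $Z$ with $|w|\le C|\xi_0|$. Fix $r\in(0,1]$ so that $|w|\le\gamma$ when $|\xi_0|\le r$.

*Forcing an end of the interval.* Let $x=x^\circ(t)$, $T\in\mathcal T(x)$ and $T_s\in\mathcal T(x+sBd)$. Adding the two optimality inequalities gives

$$s\,d'B'P_{T_s}x\le s\,d'B'P_Tx+O(s^2).$$

All limit points of $T_s$ as $s\to0$ lie in $\mathcal T(x)$. Therefore $-B'P_{T_s}x\to g^\pm(t)d$ as $s\to0^\pm$. So there is a measurement within $\delta$ of $x^\circ(t)$ for which every optimal horizon gives an initial control within $\delta$ of $g^+(t)d$. The same holds for $g^-(t)d$.

*Choice of the errors.* Let $\xi=x-x^\circ$, and let $s_l$ be the first sampling moment not earlier than $l\tau$. Suppose $|\xi(s_l)|\le r$. Take the input $w$ for $\xi_0=\xi(s_l)$, shift it to $[l\tau,(l+1)\tau]$ and extend it by zero. Let $\xi^0$ be the corresponding solution. Then $g^-\le g+w\le g^+$ and $\xi^0(s_{l+1})=0$.

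On a sampling interval in $[s_l,s_{l+1}]$, let $\bar g_j$ be the mean of $g+w$. The interval contains moments $t^\pm$ with $g^-(t^-)\le\bar g_j\le g^+(t^+)$. Put $g_j=g^-(t^-)$ if the sum of the earlier differences $g_{j'}-\bar g_{j'}$ in this block is positive, and $g_j=g^+(t^+)$ otherwise. These sums stay bounded by a constant. Supply the measurement near $x^\circ(t^\pm)$ which forces $g_j$.

By (1.7), $u=g_jd+O(\delta)$. Hence the integral of $u-(g+w)d$ from $s_l$ to any moment of the block is $O(\delta)$. Also $|\xi^0(s_l)-\xi(s_l)|\le C\delta$. Integration by parts in the variation of constants formula gives

$$|\xi-\xi^0|\le C_1\delta\quad\text{on }[s_l,s_{l+1}],$$

with $C_1$ independent of $l$. In particular $|\xi(s_{l+1})|\le C_1\delta$. If $C_1\delta\le r$, the construction continues for all $l$. It yields $\xi=O(\delta)$ and $e_j=O(\delta)$. □

The lemma applies to the complete algorithm of [2], including its adaptation and constraints.

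**Conclusion 3.1.** Let the assumptions of lemma 3.1 hold for $F=(\rho k/\varepsilon_*)H$, where $\varepsilon_*\in(0,1)$ is the value assigned in step 2b of algorithm 4.1 of [2]. Let the terminal set $\Omega=\{x'Hx\le\alpha\}$, and then the control set $U$, be large enough. Let the adaptation set $\mathbf B$ be small enough. Then for every small $\delta$, errors of size $O(\delta)$ keep a trajectory of that algorithm within $O(\delta)$ of $x^\circ/\sqrt{\varepsilon_*}$ for all time.

*Proof*: Take a compact neighbourhood $X$ of this orbit with $0\notin X$, and let $\mathbf B\cap X=\emptyset$. Let $\rho\alpha$ exceed the unconstrained optimal cost on $X$ for $\varepsilon=\varepsilon_*$. Then the predicted final states lie in $\Omega$. Let $U$ contain $K\Omega$ and the values of the unconstrained optimal controls from $X$. Let it also allow every point of $X$ to be steered to zero in time $T_{\min}$.

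The first optimization, made with $\varepsilon=0$, returns $T_{\min}$. So step 2b sets $\varepsilon=\varepsilon_*$ before any control is applied. While the measurements stay in $X$, step 2a does not change $\rho$ and step 5 does not change $\varepsilon$. The algorithm therefore coincides with schema 1.1 in the scaled variables. □

**4. Plants with one input.** The main result is the following.

**Theorem 4.1.** There is an integer $n_0$ with the following property. For every controllable single-input plant of order $n\ge n_0$ there are $W>0$ and $\kappa_0>0$ such that

$$c/\delta\le\Gamma(\delta)\le C/\delta\quad\text{for all small }\delta,$$

whenever $0<T_{\min}\le1$ and $F\ge\kappa_0I$ satisfies (1.3). For all such data (3.1) has a periodic solution which never vanishes. The constants and the range of $\delta$ may depend on the plant, $F$ and $T_{\min}$.

The solution cannot be constant. For one input, $\det(A-SP)$ is affine in $P$. It has the same sign for all $P_T$, since every $A-SP_T$ is stable. Thus (3.1) has no nonzero equilibrium, and we must construct an oscillation.

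We begin with a controllable complex system $\dot z=A_0z+b_0v$ with a scalar complex input. For real $\omega$ with $i\omega$ outside the spectrum of $A_0$, put

$$G_T=\int_0^Te^{-A_0t}b_0b_0^*e^{-A_0^*t}dt,\qquad \psi=(i\omega-A_0)^{-1}b_0,$$

$$E(T,\omega)=\psi^*G_T^{-1}\psi,\qquad D(T,\omega)=1+b_0^*G_T^{-1}\psi.$$

Here $E$ is the least energy needed to stop the steady oscillation $\psi e^{i\omega t}$ in time $T$, and $D$ is the return difference of the corresponding feedback. Neither depends on the choice of coordinates.

We look for two tied horizons at which $D$ takes opposite values. The tie will come from the oscillator

$$A_b=\operatorname{diag}(i,-i),\qquad b_b=(1,1)',$$

whose functions we mark with the index $b$. The next lemma turns the phase of $D$ while leaving $E$ almost unchanged.

**Lemma 4.1.** Let $\gamma\ne0$ be real. Let $(A_r,b_r)$ be a controllable pair of order $q$ with the single eigenvalue $iq^2/\gamma$. Put $A_0=\operatorname{diag}(A_b,A_r)$ and $b_0=(b_b,b_r)$. As $q\to\infty$,

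$$E\to E_b,\qquad D\to e^{i\gamma/T}D_b,$$

uniformly on compact subsets of $\{T>0,\ \omega\ne\pm1\}$.

*Proof*: Choose coordinates in which $e^{-A_rt}b_r=e^{-iq^2t/\gamma}\ell(t)$. Here $\ell=(\ell_0,\dots,\ell_{q-1})'$ consists of the orthonormal Legendre polynomials on $[0,T]$:

$$\ell_k(t)=\sqrt{\frac{2k+1}T}\sum_{j=0}^k\frac{(k+j)!}{(k-j)!\,j!^2}\Big(-\frac tT\Big)^j,\qquad \ell_k(T-t)=(-1)^k\ell_k(t).$$

The Gramian of $(A_r,b_r)$ is then the identity, and $b_r=\ell(0)$. Put

$$r(\omega)=(i\omega-A_r)^{-1}b_r,\qquad w=\frac1{iT(\omega-q^2/\gamma)},\qquad y_k(w)=\sum_{j=0}^k\frac{(k+j)!}{(k-j)!\,j!}w^j.$$

Expansion of the resolvent gives $r=\sum_j(-1)^j(Tw)^{j+1}\ell^{(j)}(0)$. The vector $e^{iq^2T/\gamma}e^{-A_rT}r$ is the same sum with $\ell^{(j)}(T)$ in place of $\ell^{(j)}(0)$. In components,

$$r_k=\sqrt{(2k+1)T}\,w\,y_k(w),\qquad (e^{-A_rT}r)_k=e^{-iq^2T/\gamma}(-1)^k\sqrt{(2k+1)T}\,w\,y_k(-w).$$

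We have $q^2w\to\zeta:=i\gamma/T$. Moreover,

$$\frac{(k+j)!}{(k-j)!}=\prod_{l=0}^{j-1}\big(k(k+1)-l(l+1)\big),$$

and the product vanishes for $j>k$. For $k<q$ it lies in $[0,q^{2j}]$, and for fixed $j$ it equals $k^{2j}+O(q^{2j-1})$. Dominated convergence gives

$$\max_{k<q}|y_k(\pm w)-e^{\pm\zeta k^2/q^2}|\to0.$$

Consequently $|r|$ and $|e^{-A_rT}r|$ are $O(1/q)$, and

$$b_r^*r=\sum_{k<q}(2k+1)w\,y_k(w)\to\int_0^12s\zeta e^{\zeta s^2}ds=e^\zeta-1.$$

Also $b_r^*e^{-A_rT}r\to0$, because the corresponding Riemann sum has alternating signs. These limits are uniform for bounded $\omega$, including $\omega=\pm1$.

The full Gramian is $\begin{pmatrix}G_b&X^*\\X&I\end{pmatrix}$, where the two columns of $X$ are

$$\int_0^Te^{\pm it}e^{-A_rt}b_r\,dt=e^{\pm iT}e^{-A_rT}r(\pm1)-r(\pm1).$$

Thus $X\to0$ and $b_r^*X\to-(e^\zeta-1)b_b^*$. Write $G_T^{-1}\psi=(p_b,p_r)$. Then $p_b\to G_b^{-1}\psi_b$ and $p_r=r(\omega)-Xp_b\to0$, so $E\to E_b$. Finally,

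$$D=1+b_b^*p_b+b_r^*p_r\to D_b+(e^\zeta-1)D_b.\qquad\square$$

**Lemma 4.2.** There are a controllable complex pair $(A_0,b_0)$ with imaginary spectrum, an interval $J=[T_-,T_+]$ with $T_-\ge1$, and a closed rectangle $\Sigma\subset\mathbb C$ with sides parallel to the axes, with the following property. On $\Sigma$ there are continuous functions $a>0$, $\omega\in R$ and $\lambda\in\mathbb C\setminus\{0\}$, with $i\omega$ outside the spectrum of $A_0$, such that the function

$$\Phi_\sigma(T)=T+a(\sigma)^2E(T,\omega(\sigma))$$

satisfies:

1. $\min_J\Phi_\sigma<\min\{T_+,\ a^2E(T_-,\omega)\}$ for all $\sigma\in\Sigma$.
2. On each side of $\Sigma$, with outer normal $\mathbf n\in\{\pm1,\pm i\}$, there is a continuous function $\mu$ such that every minimizer $T$ of $\Phi_\sigma$ on $J$ satisfies

$$2|\lambda D(T,\omega)-\mu|<\operatorname{Re}(\bar{\mathbf n}\mu). \tag{4.1}$$

*Proof*: We first obtain property 2 in a model problem. For $0<\varphi<\pi/2$ and real $\xi$, let

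$$f(t)=(t-\xi)^2+\frac{\cos2t}{2\cos\varphi}.$$

For $\xi=0$ the minimizers are $\pm t_\varphi$, where $t_\varphi\in(0,\pi/2)$ solves $\sin2t=2t\cos\varphi$. As $\varphi$ increases, $t_\varphi$ increases continuously from $0$ to $\pi/2$. Choose $\varphi_-<\varphi_+$ with

$$|e^{2it_{\varphi_-}}-1|<\tfrac12,\qquad |e^{2it_{\varphi_+}}+1|<\tfrac12.$$

For small $\xi$ the minimizers are close to $\pm t_\varphi$, uniformly on $[\varphi_-,\varphi_+]$. If $\xi\neq0$ they have the sign of $\xi$, since $f(t)-f(-t)=-4\xi t$. Take

$$\Sigma=\{-\varphi+i\xi:\ \varphi_-\le\varphi\le\varphi_+,\ |\xi|\le\xi_0\}$$

with $\xi_0>0$ small. Put $\mu=\pm1$ on the sides with $\mathbf n=\pm1$, and $\mu=e^{\pm2it_\varphi}$ on the sides with $\mathbf n=\pm i$. Then (4.1) holds at the minimizers of $f$, with $e^{2it}$ in place of $\lambda D$.

Next we realize the model problem with the oscillator. Let $N$ be a large multiple of $\pi$, and put $J=[N/4,4N]$ and

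$$\beta=\frac{\tan\varphi}{2N},\quad \omega=\frac{1+\beta}{1-\beta},\quad T_\varphi=N+\frac{\pi+\varphi}2,\quad \tau=T_\varphi+\xi,\quad a=\frac{\tau(\omega-1)}{\sqrt{1+\beta^2}}.$$

We have $\psi_b=(1,\beta)'/(i(\omega-1))$ and $G_b=\begin{pmatrix}T&g\\\bar g&T\end{pmatrix}$, where $g=e^{-iT}\sin T$. Hence

$$a^2E_b=\tau^2\,\frac{T-\beta(1+\beta^2)^{-1}\sin2T}{T^2-\sin^2T},\qquad D_b=1+\frac{(1+\beta)T-\bar g-\beta g}{i(\omega-1)(T^2-\sin^2T)}.$$

Uniformly on $\Sigma\times J$,

$$T+a^2E_b=2\tau+\frac{(T-\tau)^2}T+\frac{\tau^2\sin^2T}{T^3}-\frac{\tau^2\beta\sin2T}{T^2}+O(N^{-3}).$$

The last three terms are $O(1/N)$. So the minimum is $2N+O(1)$, and all minimizers are within $O(1)$ of $N$. Since $a^2E_b(N/4,\omega)=4N+O(1)$, property 1 holds for $E_b$.

Write $T=T_\varphi+t$, and put $\gamma=-2N^2$ and $\lambda=-e^{-i\varphi}/(1-i\cot\varphi)$. As $N\to\infty$, uniformly for $\sigma\in\Sigma$ and bounded $t$,

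$$N(T+a^2E_b-2\tau)\to f(t)+\tfrac12,\qquad D_b\to1-i\cot\varphi,\qquad e^{i\gamma/T}\to-e^{i\varphi}e^{2it}.$$

Thus $\lambda e^{i\gamma/T}D_b\to e^{2it}$. Under uniform convergence on compact sets, limits of minimizers are minimizers, so the strict inequalities (4.1) persist. Fix $N$ for which both properties hold with $E_b$ and $e^{i\gamma/T}D_b$ in place of $E$ and $D$. Lemma 4.1 with $q$ large completes the proof in the same way. □

Fix these objects. The matrix $A_0$ has order $q+2$, and we put $n_0=2q+5$. To pass to a real input, we move the system to a high carrier frequency $\Lambda$. For $n\ge n_0$, $l=n-2q-4$ and $M\ge\Lambda$, consider

$$\dot z=(A_0+i\Lambda-\Lambda^{-1})z+\sqrt2\,b_0v,\qquad \dot\zeta_j=-jM\zeta_j+v,\quad j=1,\dots,l, \tag{4.2}$$

with $v$ and $\zeta_j$ real. This is an exponentially stable real system $\dot x=\tilde Ax+\tilde bv$ on $\mathbb C^{q+2}\times R^l=R^n$.

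The next lemma makes harmonic balance rigorous by a fixed point argument, in the spirit of [3]. We use the Kakutani–Fan–Glicksberg theorem [6]. It states that a set-valued map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point, if its graph is closed and its values are nonempty and convex.

**Lemma 4.3.** There is $\eta>0$ with the following property. Let $M\ge\Lambda\ge1/\eta$ and $T_{\min}\le1$. Let $\Pi_T$, $T\ge T_{\min}$, be a continuous nonincreasing family of real positive semidefinite matrices with

$$\|\Pi_T-\operatorname{diag}(G_T^{-1},0)\|\le\eta\quad\text{for }T\in J. \tag{4.3}$$

Then inclusion (3.1), formed with $\tilde A,\tilde b,\Pi_T$ in place of $A,B,P_T$, has a periodic solution which never vanishes.

*Proof*: Let $\mathcal V$ be the set of real measurable $2\pi$-periodic functions bounded by $1+\max_{\Sigma\times J}\sqrt2\,a|1-D|$. It is convex, and compact in the weak topology of $L^2$. For $(\sigma,v)\in\Sigma\times\mathcal V$ put

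$$\hat v=\frac{\sqrt2}{2\pi}\int_0^{2\pi}v(\vartheta)e^{-i\vartheta}d\vartheta,\qquad v_\sigma=v+\sqrt2\operatorname{Re}\big((a-\hat v)e^{i\vartheta}\big),\qquad h=\lambda(1-\hat v/a).$$

Then $\hat v_\sigma=a$. Let $x(\vartheta)$ be the periodic response of (4.2) to $v_\sigma$, where $\vartheta=(\Lambda+\omega)t$.

The first Fourier coefficient of $z$ is $a(i\omega+\Lambda^{-1}-A_0)^{-1}b_0=a\psi+O(\eta)$. For the harmonic $j\ne1$ the resolvent has norm at most $C/(|j-1|\Lambda)$. By the Cauchy–Schwarz inequality these harmonics sum to $O(\eta)$. Also $|\zeta_j|\le C/M$. Therefore

$$x(\vartheta)=(a\psi e^{i\vartheta},0)+O(\eta), \tag{4.4}$$

uniformly in all arguments. For $T\in J$ it follows that

$$T+x'\Pi_Tx=\Phi_\sigma(T)+O(\eta),\qquad -\tilde b'\Pi_Tx=\sqrt2\,a\operatorname{Re}\big((1-D)e^{i\vartheta}\big)+O(\eta). \tag{4.5}$$

A horizon below $T_-$ costs at least $x'\Pi_{T_-}x$, and a horizon above $T_+$ costs at least $T_+$. For small $\eta$, property 1 therefore places every optimal horizon for $x(\vartheta)$ in $J$. Each of them minimizes $\Phi_\sigma$ up to $O(\eta)$.

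Consider the map

$$(\sigma,v)\mapsto\{\operatorname{proj}_\Sigma(\sigma-h)\}\times\{v^+:\ v^+(\vartheta)\in\mathcal U(x(\vartheta))\ \text{a.e.}\}.$$

By (4.5) it maps $\Sigma\times\mathcal V$ into itself. Its values are convex. They are nonempty, since the ends of the interval $\mathcal U(x(\vartheta))$ are measurable functions. Convergence of $\sigma$ and weak convergence of $v$ imply convergence of $h$ and uniform convergence of $x$. So the graph is closed, by the convergence theorem. Let $(\sigma,v)$ be a fixed point.

Suppose that $\sigma$ lies on a side with outer normal $\mathbf n$. By compactness, (4.1) holds with a fixed margin $\eta_1>0$ for all $T$ which minimize $\Phi_\sigma$ up to $\eta_1$. For small $\eta$ this includes all optimal horizons for all $x(\vartheta)$. Since $v(\vartheta)\in\mathcal U(x(\vartheta))$, formula (4.5) gives

$$\Big|v(\vartheta)-\sqrt2\,a\operatorname{Re}\big((1-\mu/\lambda)e^{i\vartheta}\big)\Big|\le\frac{\sqrt2\,a}{2|\lambda|}\big(\operatorname{Re}(\bar{\mathbf n}\mu)-\eta_1\big)+O(\eta).$$

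For any bounded function $f$ we have $|\hat f|\le\sqrt2\sup|f|$. Hence

$$|h-\mu|\le\operatorname{Re}(\bar{\mathbf n}\mu)-\eta_1+O(\eta),$$

and $\operatorname{Re}(\bar{\mathbf n}h)>0$ for small $\eta$. But on this side the equality $\sigma=\operatorname{proj}_\Sigma(\sigma-h)$ requires $\operatorname{Re}(\bar{\mathbf n}h)\le0$.

Thus $\sigma$ is an interior point, and so $h=0$. This means $v_\sigma=v$, and $x$ is a periodic solution of the inclusion. It never vanishes, by (4.4). □

*Proof of theorem 4.1*: We choose $W$ so that the closed loop of the LQ regulator is the system (4.2).

*The Gramian.* Let $\tilde G_T=\int_0^Te^{-\tilde At}\tilde b\tilde b'e^{-\tilde A't}dt$. For $p\in\mathbb C^{q+2}$, its quadratic form at $(p,0)$ is

$$\int_0^T2\big(\operatorname{Re}(e^{-i\Lambda t+t/\Lambda}p^*e^{-A_0t}b_0)\big)^2dt.$$

By the Riemann–Lebesgue lemma this tends to $p^*G_Tp$ as $\Lambda\to\infty$.

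Let $\Delta=\operatorname{diag}(I,\sqrt Me^{-MT},\dots,\sqrt Me^{-lMT})$. The last $l$ components of $\Delta e^{-\tilde At}\tilde b$ are $\sqrt Me^{-jM(T-t)}$. Their Gram matrix tends to the positive definite matrix $[1/(j+k)]_{j,k=1}^l$. Their scalar products with the other components are $O(M^{-1/2})$. Therefore

$$\tilde G_T^{-1}=\Delta(\Delta\tilde G_T\Delta)^{-1}\Delta\to\operatorname{diag}(G_T^{-1},0),$$

uniformly in $T\in J$ and $M\ge\Lambda$. Fix $\Lambda\ge\max(1,1/\eta)$ so that the error is at most $\eta/2$ for all $M\ge\Lambda$. In particular, (4.2) is controllable.

*The weight.* Write the plant in companion form, with $B=b$, so that

$$(s-A)^{-1}b=\mathbf p(s)/\chi(s),\qquad \mathbf p(s)=(1,s,\dots,s^{n-1})'.$$

By Kalman's identity [10], the characteristic polynomial of $A-bb'P_\infty$ is the monic stable polynomial whose squared modulus at $i\omega$ is $|\chi(i\omega)|^2+\mathbf p(i\omega)^*W\mathbf p(i\omega)$.

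The characteristic polynomial of $\tilde A$ is $\tilde\chi(s)=\chi_1(s)\prod_{j=1}^l(s+jM)$. Here $\chi_1$ is real, monic, stable and independent of $M$. Since $l\ge1$,

$$|\tilde\chi(i\omega)|^2\ge|\chi_1(i\omega)|^2\big(\omega^{2l}+M^2(1+\omega^2)^{l-1}\big).$$

The polynomial $|\chi_1(i\omega)|^2\omega^{2l}-|\chi(i\omega)|^2$ has degree at most $2n-2$, and $|\chi_1(i\omega)|^2\ge c(1+\omega^2)^{n-l}$. Hence

$$|\tilde\chi(i\omega)|^2-|\chi(i\omega)|^2-|\mathbf p(i\omega)|^2\ge(cM^2-C)(1+\omega^2)^{n-1}.$$

Fix $M\ge\Lambda$ which makes the right side positive. The left side is then a positive even polynomial of degree at most $2n-2$. By spectral factorization it equals $|w'\mathbf p(i\omega)|^2$ for some $w\in R^n$. Put $W=I+ww'$.

The controllable single-input pairs $(A-bb'P_\infty,b)$ and $(\tilde A,\tilde b)$ now have the same characteristic polynomial. They are therefore similar, and we use coordinates in which they coincide.

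*The terminal penalty.* The matrix $\Pi_T=P_T-P_\infty$ solves $\dot\Pi=\tilde A'\Pi+\Pi\tilde A-\Pi\tilde b\tilde b'\Pi$. For $F>P_\infty$ this gives

$$\Pi_T^{-1}=\tilde G_T+e^{-\tilde AT}(F-P_\infty)^{-1}e^{-\tilde A'T}.$$

Thus (4.3) holds for all $F\ge\kappa_0I$, if $\kappa_0$ is large. By (1.5), $\Pi_T$ is nonnegative and nonincreasing.

The term $x'P_\infty x$ has no influence on the choice of $T$. So the substitution $u=-b'P_\infty x+v$ turns (3.1) into the inclusion of lemma 4.3, which has a nonvanishing periodic solution. Lemma 3.1 gives the lower bound and theorem 2.1 the upper bound. □

**5. Plants of order one and two.** In the plane, switching between optimal horizons cannot sustain a motion.

**Theorem 5.1.** If $n\le2$, then $\Gamma(\delta)\le C$ for $0<\delta\le T_{\min}$. This holds for any number of inputs and all weights allowed in chapter 1.

**Lemma 5.1.** Let $n\le2$, $T_1\le T_2$ and $\theta\in[\frac12,1]$. Then $p=(\theta P_{T_1}+(1-\theta)P_{T_2})x$ satisfies $p'(Ax-Sp)\le-c|x|^2$.

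*Proof*: Put $Q_j=P_{T_j}^{-1}$ and $Q=(\theta P_{T_1}+(1-\theta)P_{T_2})^{-1}$. After a congruence, $Q_1=I$ and $Q_2$ is diagonal, with entries $1\le g_1\le g_2$ (for $n=1$ take $g_1=g_2$). Then $Q$ is diagonal with entries $\phi(g_j)$, where

$$\phi(g)=\frac g{\theta g+1-\theta}.$$

On $(0,\infty)$ this function is positive, concave, nondecreasing and at most $2$, and $\phi(1)=1$.

Let $a+bg$ be its secant through $g_1,g_2$, or its tangent if they coincide. This line lies above $\phi$ for $g\le g_1$. Hence $a,b\ge0$ and $1\le a+b\le a+bg_1\le2$. The identity $Q=aQ_1+bQ_2$ is preserved by congruence.

By (1.5), $AQ_j+Q_jA'\le S-Q_jWQ_j\le S-cI$. Therefore $AQ+QA'\le2S-cI$. Evaluating this form at $p$, with $Qp=x$, proves the lemma. □

**Lemma 5.2.** If $n\le2$, every solution of (3.1) satisfies $\frac d{dt}V\le-c|x|^2$ almost everywhere.

*Proof*: Fix a moment at which (3.1) and (3.2) hold. We may assume $x\ne0$. Let $\mathcal P=\{P_Tx:T\in\mathcal T(x)\}$. Then $\dot x=Ax-S\bar p$ for some $\bar p\in\operatorname{co}\mathcal P$. By (3.2), $2p'\dot x=\dot V$ for all $p\in\operatorname{co}\mathcal P$.

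The convex quadratic function $h(p)=p'Sp-2p'Ax-x'Wx$ satisfies $h(P_Tx)=-x'\mathcal R(P_T)x$. For an optimal $T$, this value is $1$ if $T>T_{\min}$, and at most $1$ if $T=T_{\min}$.

Call the segment between two points of $\mathcal P$ a chord. On a chord, $h$ is no larger at the end with the shorter horizon than at the other end. So it attains its minimum at a point $\tilde p$ in the half nearer to the shorter horizon. Lemma 5.1 applies to $\tilde p$.

**Case A.** The set $\operatorname{co}\mathcal P$ is a point or a chord. The gradient $\nabla h(\bar p)=-2\dot x$ is orthogonal to it, so $\bar p$ also minimizes $h$ there. Two minimizers satisfy $S\bar p=S\tilde p$. Hence $\dot V=2\tilde p'(Ax-S\tilde p)\le-c|x|^2$.

**Case B.** The set $\operatorname{co}\mathcal P$ is two-dimensional. Then $\dot x=0$, that is, $Ax=S\bar p$. The set does not contain zero, because $p'x>0$ on it. Let $s\in(0,1]$ be the least positive number with $s\bar p\in\operatorname{co}\mathcal P$. The point $s\bar p$ is on the boundary, so it lies on a chord.

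Take $\tilde p$ on that chord and put $y=\tilde p-\bar p$. Since $\nabla h(\tilde p)=2Sy$, minimality gives

$$0\le y'S(s\bar p-\tilde p)=-s\,y'Sy-(1-s)\,y'S\tilde p.$$

Lemma 5.1 gives $y'S\tilde p>0$, and so also $y'Sy>0$. The right side is negative, so this case cannot occur. □

*Proof of theorem 5.1*: By lemma 5.2 and (1.6), the solutions of (3.1) decay exponentially. So do the solutions of $\dot x=(A-SP_{T_{\min}})x$ and $\dot x=(A-SP_\infty)x$. Choose $t_*\ge1$ so that all of them satisfy $|x(t)|\le|x(0)|/4$ for $t\ge t_*$.

We claim that there are $\gamma>0$ and $\delta_0\in(0,1]$ such that trajectories of schema 1.1 satisfy

$$|x(t)|\le|x(0)|/2\ \text{ on }[t_*,t_*+1],\quad\text{if }\delta\le\delta_0\text{ and }\nu\le\gamma|x(0)|. \tag{5.1}$$

Otherwise there are trajectories $x^k$ violating this estimate, with $\delta_k\to0$, $r_k=|x^k(0)|>0$ and $\nu_k/r_k\to0$. By (1.7) and Gronwall's inequality, the functions $x^k/r_k$ are uniformly bounded and uniformly Lipschitz on $[0,t_*+1]$. Pass to a subsequence along which they converge uniformly and $r_k\to r\in[0,\infty]$.

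If $0<r<\infty$, the limit of $x^k$ solves (3.1), by the convergence theorem.

If $r=0$, the horizons tend uniformly to $T_{\min}$, by (1.6). The limit of $x^k/r_k$ solves the first linear equation.

If $r=\infty$, note that for $T\in\mathcal T(\hat x)$ and any fixed $T_1\ge T_{\min}$,

$$0\le\hat x'(P_T-P_\infty)\hat x\le T_1+\hat x'(P_{T_1}-P_\infty)\hat x.$$

Since $|\hat x|\le Cr_k$ and $T_1$ is arbitrary, $(P_T-P_\infty)\hat x=o(r_k)$. The limit of $x^k/r_k$ solves the second linear equation.

Each case contradicts the choice of $t_*$, so (5.1) holds. Apply it on consecutive blocks of sampling intervals, with lengths in $[t_*,t_*+1]$. On each block the norm of the state is either halved or stays below $C\nu$. Gronwall's inequality bounds the state inside the blocks. Hence $\Gamma(\delta)\le C$ for $\delta\le\delta_0$. For larger $\delta$ use theorem 2.1. □

**6. Example.** We show that theorem 5.1 does not extend to order three.

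**Example 6.1.** Consider the triple integrator with an additional input,

$$\dot x_1=x_2,\qquad \dot x_2=x_3+u_1,\qquad \dot x_3=u_2.$$

For every $\kappa>1$ there are $W=wI>0$, a stabilizing $K$ and $T_{\min}>0$ such that, with $H$ from (1.4) and $F=\kappa H$, the assumptions of lemma 3.1 hold for a constant solution. Hence $c/\delta\le\Gamma(\delta)\le C/\delta$ for small $\delta$.

*Proof*: Let $\mathbf e=(1,0,0)'$, so that $A\mathbf e=0$. We will find a rest point $y\mathbf e$ with two optimal plans which begin with controls pointing in opposite directions. Put

$$F=\begin{pmatrix}1&-a'\\-a&(\mu Z)^{-1}\end{pmatrix},\qquad a=\eta\begin{pmatrix}6\\\beta\end{pmatrix},\qquad Z=\begin{pmatrix}1&-4\\-4&17\end{pmatrix},\qquad 2\le\beta\le3.$$

The positive numbers $\eta,\mu,T_{\min}$ will be chosen small, in this order. All estimates are uniform in $\beta$.

*The weights.* With $s=1-\mu a'Za$, block inversion gives

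$$Q_0:=F^{-1}=\begin{pmatrix}0&0\\0&\mu Z\end{pmatrix}+\frac1s\begin{pmatrix}1\\\mu Za\end{pmatrix}\begin{pmatrix}1\\\mu Za\end{pmatrix}'.$$

The matrix $N=S/\kappa-AQ_0-Q_0A'$ equals $\operatorname{diag}(0,1,1)/\kappa+O(\mu)$. Its first diagonal entry is $2\mu\eta(4\beta-6)/s\ge4\mu\eta$. So $N>0$ for small $\mu$.

Put $H=F/\kappa$. Then $HSH-A'H-HA=FNF/\kappa>0$. Let $w$ be the least eigenvalue of this matrix. Testing it on $Q_0\mathbf e$ shows that $w=O(\mu)$.

With $W=wI$, the matrix $-\mathcal R(H)$ is positive semidefinite of rank at most two. Write it as $L'L$ with $L\in R^{2\times3}$. Then $K=L-B'H$ satisfies (1.4), and so is stabilizing.

*Long horizons.* The matrix $Q_T=P_T^{-1}$ solves $\dot Q=S-AQ-QA'-wQ^2$. On bounded intervals it differs by $O(\mu)$, together with its first two derivatives, from

$$\mathbf e\mathbf e'+G_T,\qquad G_T=\int_0^Te^{-At}Se^{-A't}dt.$$

The columns of $e^{-At}B$ are $(-t,1,0)'$ and $(t^2/2,-t,1)'$. Integration gives

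$$G_T\,(1,\ T/2,\ T^2/12)'=g(T)\,\mathbf e,\qquad g(T)=\frac{T^3}{12}+\frac{T^5}{720}.$$

Consequently, as $\mu\to0$,

$$P_T\mathbf e\to\frac{(1,\ T/2,\ T^2/12)'}{1+g(T)}\quad\text{in }C^2[\eta,10]. \tag{6.1}$$

*Short horizons.* Put $\phi(T)=\mathbf e'P_T\mathbf e$, so that $0<\phi\le\phi(0)=1$. We have $Q_T=Q_0+G_T+O(\mu T)$. For small $T$ and $\mu$, the lower right $2\times2$ block of $Q_T$ is therefore at least $c(\mu+T)I$. The lower left block has norm at most $C(\mu\eta+\mu T+T^2)$. The last two rows of $Q_TP_T\mathbf e=\mathbf e$ now give

$$|B'P_T\mathbf e|\le C_0(\eta+T),$$

with $C_0$ independent of $\eta\le1$ and of small $\mu$.

Since $A\mathbf e=0$, we have $d\phi/dT=w-|B'P_T\mathbf e|^2$. Fix $\eta$ so small that the last bound holds on $[0,\eta]$ and $2C_0\eta<1/3$. Then $T+y^2\phi(T)$ is strictly increasing on $[0,\eta]$ whenever $y^2\le9$.

*The tie.* For $T_{\min}<\eta$, define $y>0$ by

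$$y^2=\min_{\eta\le T\le10}h(T),\qquad h(T)=\frac{T-T_{\min}}{\phi(T_{\min})-\phi(T)}.$$

For $\mu$ and then $T_{\min}$ small, (6.1) shows that the denominator is positive and that $h$ is close in $C^2[\eta,10]$ to

$$h_0(T)=T+\frac T{g(T)}=T+\frac{12}{T^2}-\frac{12}{60+T^2}.$$

The second derivative of $h_0$ is $72/T^4-72(T^2-20)/(60+T^2)^3>0$. Its first derivative is negative at $2$ and positive at $3$. So $h_0$ has a unique minimizer $T_*\in(2,3)$, and its minimum is below $5$.

Thus $y^2<5$, and $h$ has a unique minimizer $T_2$. It is close to $T_*$ and depends continuously on $\beta$. At the point $y\mathbf e$, a horizon $T\in[\eta,10]$ costs more than $T_{\min}$ by

$$(\phi(T_{\min})-\phi(T))\,(h(T)-y^2).$$

Horizons in $(T_{\min},\eta]$ and horizons above $10$ cost strictly more than $T_{\min}$. Hence $\mathcal T(y\mathbf e)=\{T_{\min},T_2\}$.

*Opposite controls.* The two initial controls, divided by $y$, are arbitrarily close to

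$$\eta\,(6,\ \beta)'\qquad\text{and}\qquad-\frac{T_*}{12(1+g(T_*))}\,(6,\ T_*)'.$$

Their determinant has different signs at $\beta=2$ and $\beta=3$, so it vanishes for some $\beta$. Their first components have opposite signs. For this $\beta$, the set $\mathcal U(y\mathbf e)$ is a segment through zero, and $y\mathbf e$ is a constant solution of (3.1). The direction $d$ of the segment has $d_2\ne0$, so $(A,Bd)$ is controllable. □

**Conclusions.** For controllable linear plants with constant quadratic weights and inactive control bounds, the worst order of the noise gain of QTO–RHC is exactly $1/\delta$. The smallest plant order at which it occurs is three. With a single input it occurs for every plant of sufficiently high order and a suitable state weight. In that case neither a larger terminal penalty nor a shorter minimal horizon removes it. By conclusion 3.1, the lower bounds apply to the complete algorithm of [2] when its terminal and control sets are large and its adaptation set is small.

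The unbounded gain comes from choosing the horizon anew at every sample. Keeping the shifted horizon, unless a new one is better by a fixed factor, gives a bounded gain.

The errors in the lower bounds are chosen adversarially, and nothing is claimed about random noise. The proof gives no numerical value of $n_0$. The smallest order at which a single input suffices remains open.
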